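# Locally Differentially Private Decentralized Bilevel Learning with Optimal Accuracy at Any Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen & Wang (2024) showed that networked agents can solve a stochastic bilevel problem accurately while spending a finite privacy budget. Their error bound grows with the size of the lower-level model, and the known way to remove this dependence needs a trusted curator. We remove it without a curator when the lower level trains a ridge-regularized model that is linear in its parameters, and we determine the price of doing so. Suppose that $m\ge3$ heterogeneous agents each receive $T$ records and tune $p$ hyperparameters of a model with $q$ parameters and $k$ outputs. Under pure $\epsilon$-local differential privacy and a strongly convex upper level, the minimax squared error for large $q$ is $\Theta(\min\{1,(p+k)/(m\epsilon T)\})$ after a polylogarithmic burn-in. The algorithm needs no horizon, and each agent originates at most $\epsilon/2$ bits per record. The lower bound covers arbitrarily interactive protocols. For fixed $m$ and $\epsilon$, we determine the minimax error for every $T$ and all $p,k\le q$.

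## 1. Introduction

Bilevel methods usually assume a strongly convex lower level. In applications, this typically comes from a ridge penalty on a model that is linear in its trainable parameters. Examples include regularization tuning, data reweighting, kernel selection, and representation learning with a linear head. All of these have the form

$$
\begin{aligned}
&\min_{x\in\mathbb R^p}F(x)=f_0(x)+\frac1m\sum_{i=1}^m\mathbb E_{\xi\sim P_i}\,h\big(x,\Phi(x;\xi)y^*(x);\xi\big),\\
&y^*(x)=\operatorname*{argmin}_{y\in\mathbb R^q}\ \frac\mu2\|y\|^2+\frac1m\sum_{i=1}^m\mathbb E_{\xi\sim P_i}\,l\big(x,\Phi(x;\xi)y;\xi\big).
\end{aligned}\tag{1}
$$

Here $f_0$ is a public regularizer, and $\Phi(x;\xi)\in\mathbb R^{k\times q}$ maps the $q$ parameters to the $k$ outputs on record $\xi$. Agent $i$ receives one independent record from $P_i$ per time step. The distributions $P_i$ may be unrelated.

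Chen & Wang (2024) proved that decentralized stochastic bilevel optimization (DSBO) can converge exactly under local differential privacy (LDP) with a finite cumulative budget. They left open the smallest possible cost of this privacy. Their method perturbs all $q$ coordinates of two lower-level iterates and controls the resulting Euclidean errors, so its guarantee deteriorates with model size. A curator can avoid this by solving the lower level without noise (Lowy & Liu, 2025). An agent cannot, because the lower level depends on the other agents' private data.

Can agents nevertheless tune a model with far more parameters than they have records? We show that they can, and that the governing squared error is

$$
v(T)^2=\frac1{mT}+(p+k)\,\sigma(T)^2,\qquad \sigma(T)^2=\frac{\min\{q,\epsilon T\}}{m\epsilon^2T^2}.\tag{2}
$$

### 1.1. Contributions

1. We give an $\epsilon$-LDP algorithm with squared error $O(v(T)^2)$ for strongly convex $F$. This is $O((p+k)/(m\epsilon T))$ whatever the value of $q$. The budget remains $\epsilon$ over an infinite horizon.

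2. We prove a matching lower bound whenever $m\epsilon T\le c_0(p+k)q$. For large models, privacy therefore multiplies the required sample size by $\Theta((p+k)/\epsilon)$. The factor $k$ is necessary even for a single hyperparameter.

3. For fixed $m$ and $\epsilon$, the bounds match at every $T$. The privacy term dominates the statistical term until $T\asymp(p+k)q$.

4. We obtain $q$-free rates $T^{-1/3}$ and $T^{-1/2}$ for convex and nonconvex $F$. For coordinatewise ridge tuning, where $p=q$, the dimension enters only through $\log q$.

We do not claim that the rates in item 4, or the dependence on the condition number, are optimal. The range $m\epsilon T>c_0(p+k)q$ remains open when $m$ grows or $\epsilon$ vanishes.

### 1.2. Related Work

#### 1.2.1. Bilevel Optimization

We use the hypergradient formula of Ghadimi & Wang (2018). As in Chen et al. (2023), we compute the inverse-Hessian-vector product by solving an auxiliary problem. Geometrically growing batches are also standard (Friedlander & Schmidt, 2012). Table 1 lists the closest private methods. They treat general smooth losses, which correspond to $k=q$ here.

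*Table 1. Private bilevel methods. The exponent for Chen & Wang is the example in their Corollary 4.3.*

| Work | Curator | Dependence on $q$ | Guarantee |
|---|---|---|---|
| Kornowski (2024) | Yes | Polynomial | Stationarity |
| Lowy & Liu (2025) | Yes | None | Excess risk, stationarity |
| Chen & Wang (2024) | No | In the constants | Squared error $T^{-0.4}$ |
| This paper | No | Bounded uniformly in $q$ | Squared error (2), with a lower bound |

#### 1.2.2. Differential Privacy

Isotropic noise has little effect on the predictions of a linear model. This underlies the dimension-independent single-level results of Jain & Thakurta (2014), Song et al. (2021), and Arora et al. (2022). Zhang et al. (2024) privatize random directional derivatives. Our releases use the norm mechanism of Hardt & Talwar (2010) and a batched form of the halfspace mechanism of Duchi et al. (2018).

Single-level federated learning without a trusted server is studied by Lowy & Razaviyayn (2023) and Gao et al. (2024). Auddy et al. (2026) prove interactive lower bounds for regression with vertically partitioned data.

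Our lower bound builds on correlation estimation. Lemma D.1 is an infinitesimal form of an inequality of Hadar et al. (2019), for which we give a short proof. We also use the Fisher-information method of Barnes et al. (2020). Two-source extractors (Chor & Goldreich, 1988) were first applied to distributed privacy by McGregor et al. (2010). Ours comes from small-bias sets (Naor & Naor, 1993).

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\mathbb E_\xi$ for expectation under $\frac1m\sum_iP_i$. Positive constants $c,C,c_0$ depend only on $\mu$ and $L$ from Assumption 2.1. Throughout, $0<\epsilon\le1$ and $p,k\le q$.

## 2. Preliminaries

### 2.1. Assumptions

**Assumption 2.1.** We have $0<\mu\le1/2$, and $L$ is at least a sufficiently large absolute constant.

1. For every record, $\Phi$ and its derivative in $x$ have norm at most $L$, and the derivative is $L$-Lipschitz.
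2. For every record, $h(x,u)$ and $l(x,u)$ have gradients that are bounded by $L$ and $L$-Lipschitz. The loss $l$ is convex in $u$ and has an $L$-Lipschitz Hessian.
3. The gradient of $f_0$ is $L$-Lipschitz and vanishes at $0$.

Logistic and cross-entropy losses satisfy item 2. We identify a record with its triple $(\Phi,h,l)$. Training and validation examples can share a record by stacking their features.

**Assumption 2.2.** The network is connected, and each release is relayed to all agents before the next release. Agents have public random coins.

### 2.2. Hypergradient Estimation

Fix $x$. Let $J_y\in\mathbb R^{k\times p}$ be the Jacobian of $x\mapsto\Phi(x;\xi)y$. Let $[\,\cdot\,]$ rescale a vector or matrix to norm $L^4/\mu$ if its norm is larger. With all derivatives of $h$ and $l$ evaluated at $(x,\Phi y)$, set $H=\nabla^2_{uu}l$ and

$$
\begin{aligned}
\phi_1(y;\xi)&=\Phi^\top\nabla_ul,\\
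\phi_2(y,z;\xi)&=\Phi^\top\big(H^{1/2}[H^{1/2}\Phi z]-\nabla_uh\big),\\
\phi_3(y,z;\xi)&=\nabla_xh+[J_y]^\top\nabla_uh-\big(\nabla^2_{xu}l+[J_y]^\top H\big)[\Phi z]-[J_z]^\top\nabla_ul .
\end{aligned}
$$

All three vectors have norm at most some $B=B(\mu,L)$, for all $y$ and $z$.

At $y=y^*$, define $z^*=(\mu I+\mathbb E_\xi\Phi^\top H\Phi)^{-1}\mathbb E_\xi\Phi^\top\nabla_uh$. Both $y^*$ and $z^*$ have norm at most $L^2/\mu$, so no clipping is active at $(y^*,z^*)$. Optimality and implicit differentiation give

$$
\mu y^*+\mathbb E_\xi\phi_1(y^*)=0,\qquad
\mu z^*+\mathbb E_\xi\phi_2(y^*,z^*)=0,\qquad
\nabla F=\nabla f_0+\mathbb E_\xi\phi_3(y^*,z^*).\tag{3}
$$

### 2.3. Local Differential Privacy

The transcript $Z$ consists of all messages and public coins. With respect to a data-independent measure, its density is

$$\prod_{i=1}^m\pi_i(\zeta,\mathcal D_i),\tag{4}$$

where $\mathcal D_i$ is agent $i$'s dataset and $\pi_i$ is the product of the conditional densities of its messages.

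**Definition 2.3.** A protocol is $\epsilon$-LDP if $\pi_i(\zeta,\mathcal D)\le e^\epsilon\pi_i(\zeta,\mathcal D')$ for every horizon, agent and transcript, whenever $\mathcal D$ and $\mathcal D'$ differ in one record.

This is the density form of Definition 2.5 of Chen & Wang (2024).

**Definition 2.4.** The minimax risk is $\mathcal R(T)=\inf\sup\mathbb E\|\hat x-x^*\|^2$. The supremum is over instances that satisfy Assumption 2.1 and have $\mu$-strongly convex $F$. The infimum is over $\epsilon$-LDP protocols with $T$ records per agent. Protocols may reuse records and have unlimited interaction. Agent 1 computes $\hat x$ from the transcript and its own records and coins.

## 3. The Proposed Algorithm

Let $n_1=\lceil2/\epsilon\rceil$. The basic operation is a private average.

**Algorithm 1: Private Average.** The inputs are a public function $\phi$ with $\|\phi\|\le B$ and a multiple $n$ of $n_1$. Each agent takes $n$ unused records.

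- If $\epsilon n\ge q$, each agent releases its sample mean of $\phi$ plus noise with density proportional to $\exp(-\epsilon n\|u\|/(2B))$. Return the average of these releases.
- If $\epsilon n<q$, each agent splits its records into blocks of size $n_1$. For each block it takes a fresh public vector $G\sim N(0,I)$ and computes
$$a=\frac1{n_1B}\sum_{\xi\in\text{block}}\|\phi(\xi)\|\operatorname{sign}\langle G,\phi(\xi)\rangle .$$
It releases a bit $w\in\{\pm1\}$ with $\mathbb P[w=1]=\frac12+\frac a4$. Return the average of $\sqrt{2\pi}\,BwG$ over all blocks and agents.

The *schedule with base $n_*$ and ratio $\lambda>1$* uses $n_*\lceil\lambda^j/m\rceil$ records per agent at step $j=0,1,\dots$. Put $\eta=1/(\mu+L^3)$.

**Algorithm 2: Private Hypergradient.** The inputs are $x$ and $n$. Steps 1 and 2 use the schedule with base $n_1$ and ratio $(1-\eta\mu)^{-1/2}$. Each runs for as long as $n/3$ records allow. A hat on $\phi$ denotes an estimate from Algorithm 1.

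1. From $y=0$, iterate $y\leftarrow y-\eta(\mu y+\hat\phi_1(y))$.
2. Keep the final $y$. From $z=0$, iterate $z\leftarrow z-\eta(\mu z+\hat\phi_2(y,z))$.
3. Using $n_1\lfloor n/(3n_1)\rfloor$ records, return $\hat u(x,n)=\nabla f_0(x)+\hat\phi_3(y,z)$.

**Algorithm 3: LDP Bilevel Learning.** From $x_0=0$, iterate $x_{j+1}=x_j-\gamma\hat u(x_j,N_j)$. Here $\gamma=1/(2L_F)$, where $L_F=C$ is a smoothness constant of $F$. The batch sizes $N_j$ are given in Theorem 4.2.

When $q$ is large, $y$ and $z$ are far from $y^*$ and $z^*$ in Euclidean norm. However, each record sees them only through $k$ outputs and a $k\times p$ Jacobian. The analysis controls these quantities alone.

## 4. Main Results

Assumptions 2.1 and 2.2 are in force throughout.

### 4.1. Convergence Rate of Algorithm 3

**Theorem 4.1.** *There is $n_0=\lceil C\log(2m)/\epsilon\rceil$ such that, for all $x$ and $n\ge n_0$,*
$$\mathbb E\|\hat u(x,n)-\nabla F(x)\|^2\le Cv(n)^2 .$$

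**Theorem 4.2.** *(1) Let $F$ be $\mu$-strongly convex, and let $N_j$ follow the schedule with base $n_0$ and ratio $(1-\gamma\mu)^{-1/2}$. At every time $T\ge C\log^2(2m)/\epsilon$, the latest iterate $\hat x$ satisfies*
$$\mathbb E\|\hat x-x^*\|^2\le Cv(T)^2 .$$

*For the next two parts, suppose $T\ge n_0$ and $\kappa:=(p+k)/(m\epsilon T)\le1$. Let $\hat x$ be uniform among the points whose hypergradient has been estimated by time $T$.*

*(2) If $F$ is convex with minimizer $x^*$ and $N_j=\max\{n_0,\lceil T\kappa^{1/3}\rceil\}$, then*
$$\mathbb EF(\hat x)-F(x^*)\le C(1+\|x^*\|^2)(\kappa^{1/3}+n_0/T).$$

*(3) If $F$ is bounded below and $N_j=\max\{n_0,\lceil T\kappa^{1/2}\rceil\}$, then*
$$\mathbb E\|\nabla F(\hat x)\|^2\le C(1+F(0)-\inf F)(\kappa^{1/2}+n_0/T).$$

### 4.2. Differential Privacy Analysis for Algorithm 3

**Theorem 4.3.** *Algorithm 3 is $\epsilon$-LDP over the infinite horizon. Up to any time $T<q/\epsilon$, each agent originates at most $\epsilon T/2$ bits.*

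The nested loops do not increase the budget, because each record enters only one release.

### 4.3. The Price of Local Privacy

**Theorem 4.4.** *If $m\ge3$, $\epsilon T\ge1$ and $m\epsilon T\le c_0(p+k)q$, then*
$$\mathcal R(T)\ge c\min\{1,v(T)^2\}.$$

**Corollary 4.5.** *Let $m\ge3$.*

*(1) If $\epsilon T\ge C\log^2(2m)$ and $q\ge Cm\epsilon T$, then*
$$\mathcal R(T)\asymp\min\Big\{1,\frac{p+k}{m\epsilon T}\Big\}.$$

*(2) For every $T\ge1$, with constants that may also depend on $m$ and $\epsilon$,*
$$\mathcal R(T)\asymp\min\Big\{1,\ \frac1T+\frac{(p+k)\min\{q,T\}}{T^2}\Big\}.$$

For a single-level problem, Theorem 4.2 with $q=p$ and $k=1$ gives the privacy term $p^2/(m\epsilon^2T^2)$. That term is negligible once $T\gg p^2/\epsilon^2$. A large lower level changes its decay from $T^{-2}$ to $T^{-1}$.

## 5. Application to Hyperparameter Optimization

The experiments of Chen & Wang (2024) tune one ridge weight per coordinate, so $p=q$. Consider this problem with a bounded feature matrix $\Phi_0(\xi)$, model weights $\omega$, and the penalty $\frac12\sum_s(\mu+e^{x_s})\omega_s^2$. The floor $\mu$ ensures uniform strong convexity. Rescaling $\omega$ gives (1) with $f_0=0$, losses that do not depend directly on $x$, and

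$$\Phi(x;\xi)=\Phi_0(\xi)\operatorname{diag}\big((1+e^{x_s}/\mu)^{-1/2}\big).$$

**Corollary 5.1.** *For this problem and a sufficiently small constant $\gamma$, Theorem 4.2(3) holds with $\kappa=(k+\log q)/(m\epsilon T)$.*

## Outline

Appendix A collects auxiliary lemmas. Appendix B proves the convergence results, and Appendix C proves privacy. Appendix D proves the lower bound and is independent of the preceding appendices. Appendix E proves the corollaries.

## A. Notations and Auxiliary Lemmas

For fixed $x$, define a seminorm on $\mathbb R^q$ by

$$|e|^2=\mathbb E_\xi\big[\|\Phi e\|^2+\|J_e\|^2\big].$$

It satisfies $|e|\le2L\|e\|$.

**Lemma A.1.** *Condition on the history before a call to Algorithm 1. The output equals $\mathbb E_\xi\phi+S+\Xi$, where $\mathbb E\|S\|^2\le B^2/(mn)$ and $\Xi$ is centered given the records. For fixed vectors $a_1,\dots,a_M$ in the unit ball,*

$$\mathbb E\max_{j\le M}\langle a_j,\Xi\rangle^2\le C\sigma(n)^2\log(2M).\tag{5}$$

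*In particular, $\mathbb E|\Xi|^2\le C(p+k)\sigma(n)^2$ for a release in $\mathbb R^q$.*

*Proof.* Let $S$ be the error of the pooled sample mean, and let $\Xi$ be the remaining error. Independence gives the bound on $S$.

In the first branch, let $D\le q$ be the dimension. Agent $i$'s noise has a uniform direction and an independent length $R_i$, with $\mathbb ER_i^2=4D(D+1)B^2/(\epsilon n)^2$. Given the lengths, $\Xi$ is sub-Gaussian with variance proxy $\sum_iR_i^2/(Dm^2)$. The mean of this proxy is at most $C\sigma(n)^2$.

In the second branch, $\mathbb E[G\|\phi\|\operatorname{sign}\langle G,\phi\rangle]=\sqrt{2/\pi}\,\phi$. Hence $\sqrt{2\pi}BwG$ is unbiased for the block mean. Since $|\langle a,wG\rangle|=|\langle a,G\rangle|$ for every vector $a$, its centered version has variance proxy $CB^2$. There are at least $m\epsilon n/3$ blocks, and they are independent given the records. So $\Xi$ has proxy $C\sigma(n)^2$.

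The sub-Gaussian maximal inequality now gives (5). For fixed $\xi$, the norms $\|\Phi\Xi\|$ and $\|J_\Xi\|$ are at most twice the corresponding maxima over $1/4$-nets of the unit spheres. These maxima involve at most $9^k$ and $9^{p+k}$ linear functionals of $\Xi$, each of norm at most $L$. Apply (5) and average over $\xi$. ∎

**Lemma A.2.** *Fix $\theta\in(0,1)$ depending only on $\mu,L$. Let $b_j$ be the schedule with ratio $\lambda=\theta^{-1/2}$ and base $n_*\in[1/\epsilon,C\sqrt m/\epsilon]$. Suppose that $0\le a_0\le C$ and $a_{j+1}\le\theta a_j+Cv(b_j)$. Then*

$$a_j\le\theta^ja_0+Cv(b_j).$$

*If $j^*$ is the number of steps that fit in $n\ge Cn_*\log(2m)$ records, then $a_{j^*}\le Cv(n)$.*

*Proof.* The function $v$ is nonincreasing and $nv(n)$ is nondecreasing. For $i\le j$ we have $b_j\le2\lambda^{j-i}b_i$, so $v(b_i)\le2\lambda^{j-i}v(b_j)$. Unrolling the recursion and using $\theta\lambda<1$ proves the first claim.

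Next, $n<\sum_{j\le j^*}b_j\le C(n_*\log(2m)+b_{j^*})$. The hypothesis on $n$ then gives $b_{j^*}\ge cn>n_*$, and hence $\lambda^{j^*}>m$. Therefore

$$\theta^{j^*}\le\lambda^{-j^*}\le\frac{2n_*}{mb_{j^*}}\le\frac{C}{\sqrt m\,\epsilon b_{j^*}}\le Cv(b_{j^*})\le Cv(n).\qquad∎$$

**Lemma A.3.** *The gradient of $F$ is $C$-Lipschitz, and $\|\nabla F(0)\|\le B$.*

*Proof.* By (3), $y^*$ is the zero of a $\mu$-strongly monotone map. On the ball of radius $L^2/\mu$, this map is $C$-Lipschitz in $x$. So $y^*$ is $C$-Lipschitz in $x$. The same argument then applies to $z^*$. Every factor in $\phi_3(y^*,z^*)$ is therefore bounded and Lipschitz in $x$, and (3) gives both claims. ∎

## B. Proofs of Theorems 4.1 and 4.2

### B.1. Proof of Theorem 4.1

*The inner loops.* Both loops seek the zero $w^\circ$ of $\mu w+V(w)$, where $V(w)=\mathbb E_\xi\Phi^\top\nabla\psi_\xi(\Phi w)$. Each $\psi_\xi$ is convex with a bounded, $L$-Lipschitz gradient. In Step 1, $\psi_\xi=l$. In Step 2, $\psi_\xi$ is a Huber function of $H^{1/2}u$ minus a linear term. In both cases, $\|w^\circ\|\le B/\mu$ and

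$$\|V(w+e)-V(w)\|\le L^2|e|.\tag{6}$$

Moreover, $w\mapsto w-\eta(\mu w+V(w))$ contracts Euclidean distances by the factor $\theta=1-\eta\mu$.

Let $b_j$ be the batch sizes, and let $S_j,\Xi_j$ be the errors from Lemma A.1. Write the $j$-th iterate as $w_j+e_j$, where

$$e_0=0,\qquad e_{j+1}=\theta e_j-\eta\Xi_j .$$

Minkowski's inequality and Lemmas A.1 and A.2 give $(\mathbb E|e_j|^2)^{1/2}\le Cv(b_j)$. The other part of the iterate satisfies

$$w_{j+1}=w_j-\eta\big(\mu w_j+V(w_j)\big)-\eta\big(V(w_j+e_j)-V(w_j)\big)-\eta S_j .$$

By (6),

$$\|w_{j+1}-w^\circ\|\le\theta\|w_j-w^\circ\|+\eta L^2|e_j|+\eta\|S_j\| .$$

So Lemma A.2 also applies to $(\mathbb E\|w_j-w^\circ\|^2)^{1/2}$. Adding the two parts, the final iterate $w$ satisfies

$$\mathbb E|w-w^\circ|^2\le Cv(n)^2.\tag{7}$$

*Passing between the loops.* Step 1 thus gives $\mathbb E|y-y^*|^2\le Cv(n)^2$. Condition on $y$, and let $z_y$ be the zero sought in Step 2. The clipping in $\phi_2(y,z^*)$ is inactive for every $y$. Strong monotonicity and (3) give

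$$\|z_y-z^*\|\le\mu^{-1}\big\|\mathbb E_\xi[\phi_2(y,z^*)-\phi_2(y^*,z^*)]\big\|\le C|y-y^*| .$$

Together with (7) for Step 2, this yields $\mathbb E|z-z^*|^2\le Cv(n)^2$.

*The hypergradient.* Radial clipping is $2$-Lipschitz in any norm. Hence $\phi_3$ is a $C$-Lipschitz function of $(\Phi y,J_y,\Phi z,J_z)$, and

$$\big\|\mathbb E_\xi[\phi_3(y,z)-\phi_3(y^*,z^*)]\big\|\le C(|y-y^*|+|z-z^*|).$$

Applying Lemma A.1 to Step 3, we obtain

$$\hat u=\nabla F(x)+\Delta+\Xi,\qquad\mathbb E\|\Delta\|^2\le Cv(n)^2,\tag{8}$$

where $\Xi\in\mathbb R^p$ is the last privacy noise. Applying (5) to each coordinate gives $\mathbb E\|\Xi\|^2\le Cp\,\sigma(n)^2$. ∎

### B.2. Proof of Theorem 4.2

In parts (1) and (2), let $a_j=(\mathbb E\|x_j-x^*\|^2)^{1/2}$.

(1) Lemma A.3 gives $a_0\le B/\mu$. Theorem 4.1 gives $a_{j+1}\le(1-\gamma\mu)a_j+Cv(N_j)$. Apply Lemma A.2 with base $n_0$.

For (2) and (3), let $n$ be the batch size and let $s=\lfloor T/n\rfloor$ be the number of steps. Then $1/s\le2n/T$ and $v(n)^2\le2\kappa T/n$.

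(2) Convexity and smoothness give $\|x-\gamma\nabla F(x)-x^*\|^2\le\|x-x^*\|^2-\gamma(F(x)-F(x^*))$. Hence $a_j\le a_0+Cjv(n)$, and

$$a_{j+1}^2\le a_j^2-\gamma\,\mathbb E[F(x_j)-F(x^*)]+Ca_jv(n)+Cv(n)^2 .$$

Summing over $j<s$ bounds the average gap by $C(a_0^2/s+sv(n)^2)$. Substituting the chosen $n$ proves the claim.

(3) Smoothness gives

$$F(x_{j+1})\le F(x_j)-\tfrac\gamma2\|\nabla F(x_j)\|^2+\tfrac\gamma2\|\hat u-\nabla F(x_j)\|^2.$$

The average squared gradient is therefore at most $C((F(0)-\inf F)/s+v(n)^2)$. Substituting the chosen $n$ proves the claim. ∎

## C. Proof of Theorem 4.3

The assignment of records to releases is deterministic, and each query $\phi$ is determined by the preceding transcript. Changing one record therefore changes only one factor of $\pi_i$. Relayed messages are functions of the preceding transcript and contribute no data-dependent factor.

In the first branch of Algorithm 1, the sample mean moves by at most $2B/n$. The density changes by a factor of at most $e^\epsilon$.

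In the second branch, $a$ moves by at most $2/n_1\le\epsilon$. Both bit probabilities are at least $1/4$ and move by at most $\epsilon/4$. Their ratios are at most $1+\epsilon$.

If $T<q/\epsilon$, only the second branch occurs, and it releases one bit per $n_1$ records. ∎

## D. Proof of Theorem 4.4

For the term $1/(mT)$, take $f_0=\|x\|^2/2$, $l=0$ and $h=-\xi x_1$, where $\xi\in\{\pm1\}$ has the same law at every agent. Then $x_1^*=\mathbb E\xi$, and the two-point bound for a Bernoulli mean gives $\mathcal R(T)\ge c/(mT)$.

For the privacy term, we hide signs in the correlations between the training features of some agents and the validation features of others.

### D.1. The Hard Instances

Fix large absolute constants $d_*$ and then $K$, and finally a small $c_0$. Put

$$N=m\epsilon T,\qquad M=\lfloor m/3\rfloor,\qquad\beta=1/(8K^4).$$

If $k\ge\max\{p,2d_*\}$, we are in the *output case* and set $d_0=\lfloor k/2\rfloor$. Otherwise we are in the *hyperparameter case* and set $d_0=p$. In both cases $d_0\ge c(p+k)$. Define

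$$
n=\min\{\lfloor q/2\rfloor,\lceil N/\beta\rceil\},\qquad d=\min\{d_0,\lfloor n/(4K)\rfloor\},\qquad\tau^2=K/n,
$$
$$
b=\min\{3\epsilon T,\beta n\},\qquad r=\frac b{3\epsilon T},\qquad\alpha^2=\min\Big\{\frac12,\frac{\beta n}{Mb}\Big\},\qquad\delta=\frac{rM}m\alpha\tau\sqrt d .
$$

In this appendix, $n$ denotes a dimension. These choices satisfy

$$n\ge8K^4\sqrt m,\qquad N\le\beta dn,\qquad d\tau^2\le\tfrac14,\qquad M\alpha^2\ge\tfrac12,\qquad\alpha^2Mb\le\beta n.\tag{9}$$

The last three inequalities are immediate, and so are the first two when $n=\lceil N/\beta\rceil$. When $n=\lfloor q/2\rfloor$, the hypothesis gives $m\le N\le c_0(p+k)q\le2c_0q^2$. Also $d\ge c(p+k)$, with $c$ independent of $c_0$. So the first two hold for small $c_0$. In the output case, $d\ge d_*$.

We have $\beta n/(Mb)\le4$, so $\alpha^2\ge\beta n/(8Mb)$. Also $b\ge c\min\{q,\epsilon T\}$. Therefore

$$1\ge\delta^2\ge\frac{c\,db}{m\epsilon^2T^2}\ge c\min\{1,(p+k)\sigma(T)^2\}.\tag{10}$$

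The last step uses that either $d\ge c(p+k)$, or else $d\ge cN$ and $b=3\epsilon T$. It remains to prove that the risk is at least $c\delta^2$.

Choose disjoint groups $\mathcal G_0,\mathcal G_1,\mathcal G_2$ of $M$ agents each, with agent 1 in $\mathcal G_0$. The remaining agents receive only the null record $\Phi=0$, $h=l=0$. Under a reference law $\mathbb P$, draw two independent copies, indexed by $a=1,2$, of the following variables.

- Draw $g_a\sim N(0,I_d)$. Set $s_a=\operatorname{sign}(g_a)$ and $t_a=\tau\tanh(Kg_a)$ coordinatewise.
- Draw $X_a\in\mathbb R^n$ and $Y_a\in\mathbb R^{d\times n}$. Pair each entry of $X_a$ with the corresponding column of $Y_a$. These $n$ pairs are independent centered Gaussians with covariance $\begin{pmatrix}1&t_a^\top\\t_a&I_d\end{pmatrix}$.
- For $i\in\mathcal G_a$, set $A_i=\alpha X_a+\sqrt{1-\alpha^2}\,G_i$, with independent $G_i\sim N(0,I_n)$.

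Let $\tilde A_i=A_i/\sqrt n$ and $U_a=Y_a/\sqrt n$, each replaced by zero if its norm exceeds $3$.

Take $f_0=\|x\|^2/2$, and let $y_1,y_2\in\mathbb R^n$ be disjoint blocks of $y$. A record of agent $i\in\mathcal G_a$ is null with probability $1-r$. Otherwise it has the single output $u=\langle\tilde A_i,y_a\rangle$, with $l=-\mu u$ and $h=0$.

All records of $\mathcal G_0$ are identical. They have $l=0$ and depend only on $(U_1,U_2)$. We specify them in D.3 and D.4. In either case,

$$y_a^*=\frac rm\sum_{i\in\mathcal G_a}\tilde A_i .$$

Put $w_a=U_ay_a^*/\delta$. We claim that

$$\mathbb P\big[\|w_a-s_a/\sqrt d\|>1/20\big]\le1/200.\tag{11}$$

A truncation occurs in copy $a$ with probability at most $Me^{-2n}+e^{-n/2}$, which is small by (9). Without truncation,

$$w_a-\frac{s_a}{\sqrt d}=\frac1{\tau\sqrt d}\Big[(t_a-\tau s_a)+\Big(\frac{Y_aX_a}n-t_a\Big)+\frac{\sqrt{1-\alpha^2}}\alpha\,\frac{Y_a\bar G}n\Big],$$

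where $\bar G$ is the average of the $G_i$ over $\mathcal G_a$. After normalization, the three terms have second moments at most $1/K$, $2/(n\tau^2)$ and $1/(n\tau^2M\alpha^2)$. Each is at most $2/K$. Markov's inequality proves (11) for large $K$.

### D.2. The Information in the Transcript

Let $O=(Z,Y_1,Y_2)$. Given the transcript and its records, agent 1's coins are independent of all other data. So $\hat x$ is a randomized function of $O$.

We use three standard facts.

- The score of an observation is the conditional expectation of the full score. Fisher information therefore decreases under processing.
- A law with density at most $e^b$ relative to $N(0,I)$ has a mean of squared norm at most $2b$.
- If $g\sim N(0,I)$ and an observation $V$ has Fisher information matrix $\mathcal I(g)$, then
$$I(g;V)\le\tfrac12\,\mathbb E\operatorname{tr}\mathcal I(g).\tag{12}$$

To obtain (12), apply the Gaussian logarithmic Sobolev inequality $\operatorname{Ent}f\le\frac12\mathbb E[\|\nabla f\|^2/f]$ (Gross, 1975) to each likelihood and integrate; see Aras et al. (2019). The likelihoods below are Gaussian averages of functions with bounded ratios, so differentiation under the integral is valid.

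**Lemma D.1.** *Let $X,Y\sim N(0,I_n)$ be independent, and also conditionally independent given $V$. Then $u=\mathbb E[X\mid V]$ satisfies*

$$\mathbb E\langle Y,u\rangle^2\le2I(X;V)+2I(Y;V).$$

*Proof.* We may assume that the right side is finite. Put $\Sigma=\operatorname{Cov}(X\mid V)$ and $Q=\mathbb E[YY^\top\mid V]$. The two independence assumptions give

$$n=\mathbb E\langle X,Y\rangle^2=\mathbb E\operatorname{tr}(\Sigma Q)+\mathbb E\langle Y,u\rangle^2 .$$

Applying $\lambda\ge1+\log\lambda$ to the eigenvalues of $\Sigma Q$ gives $\operatorname{tr}(\Sigma Q)\ge n+\log\det\Sigma+\log\det Q$. Since Gaussians maximize entropy for given second moments, $-\mathbb E\log\det\Sigma\le2I(X;V)$ and $-\mathbb E\log\det Q\le2I(Y;V)$. Combining these relations proves the lemma. ∎

**Lemma D.2.** *Under $\mathbb P$, we have $I(s_a;O)\le d/K$ for $a=1,2$. Moreover, $s_1$ and $s_2$ are conditionally independent given $O$.*

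*Proof.* Fix $Y_1$ and $Y_2$. The factors (4) of $\mathcal G_1$ involve only the first copy, those of $\mathcal G_2$ involve only the second, and all other factors are fixed. This proves the conditional independence.

For the information bound, condition on the entire other copy and drop the index $a$. Since the copies are independent, it suffices to show that $I(g;Y,Z)\le d/K$ under every such conditioning.

*Step 1: likelihood ratios.* An agent $i\in\mathcal G_a$ has $J\sim\mathrm{Bin}(T,r)$ non-null records. Its factor $\pi_i$ is within $e^{\pm\epsilon J}$ of its value on the all-null dataset. We have

$$\mathbb Ee^{\epsilon J}\le e^{2\epsilon Tr},\qquad\mathbb Ee^{-\epsilon J}\ge e^{-\epsilon Tr}.$$

After averaging over the records, the factor therefore varies with $A_i$ by a ratio of at most $e^b$. By group privacy, the product of the factors of $\mathcal G_0$ varies with $Y$ by a ratio of at most $e^N$.

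*Step 2: reduction to zero correlation.* Fix $t_0$ with $\|t_0\|\le1/2$, and let $\Lambda=(I-2t_0t_0^\top)^{1/2}$. Take $W\sim N(0,I_n)$. Independently, draw $(X',Y')$ from the Gaussian model of D.1 with a small correlation vector $\vartheta$. Then

$$X=(W+X')/\sqrt2,\qquad Y=\sqrt2\,t_0W^\top+\Lambda Y'$$

follow the same model with correlation $t=t_0+\Lambda\vartheta/\sqrt2$. This device of shifting the correlation with common randomness also appears in Hadar et al. (2019).

Let $\mathcal I(t_0)$ be the Fisher information of $(Y,Z)$ about $t$ at $t_0$. Let $\mathcal I'$ be that of $(W,Y',Z)$ about $\vartheta$ at $0$. Since $\Lambda^2\succeq I/2$, data processing gives $\operatorname{tr}\mathcal I(t_0)\le4\operatorname{tr}\mathcal I'$.

At $\vartheta=0$, the full score is $Y'X'$. By (4), $X'$ and $Y'$ are conditionally independent given $V=(W,Z)$. The score of $(W,Y',Z)$ is therefore $Y'\,\mathbb E[X'\mid V]$. Applying Lemma D.1 to each row $Y'_j$ gives

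$$\operatorname{tr}\mathcal I'\le2d\,I(X';V)+2\sum_{j=1}^dI(Y_j';V)\le2d\,I(X';Z\mid W)+2N.\tag{13}$$

The second inequality holds because the rows are independent, so the sum is at most $I(Y';V)$. By Step 1, this is at most $N$.

*Step 3: the training agents.* Still at $\vartheta=0$, condition on $W$. The score of $Z$ with respect to $X'$ is

$$\frac\alpha{\sqrt{2(1-\alpha^2)}}\sum_{i\in\mathcal G_a}\mathbb E[G_i\mid X',Z].$$

Given $(X',Z)$, the $G_i$ are independent, with densities at most $e^b$ relative to $N(0,I)$. Each summand thus has squared norm at most $2b$. For $i\ne j$, the expected inner product of two summands equals $\mathbb E\langle G_i,G_j\rangle=0$. Using $\alpha^2\le1/2$, (12) and (9), we get

$$I(X';Z\mid W)\le\alpha^2Mb\le\beta n.$$

*Step 4: conclusion.* By (13) and (9), $\operatorname{tr}\mathcal I(t_0)\le8(\beta dn+N)\le16\beta dn$. The map $g\mapsto t$ is $K\tau$-Lipschitz and takes values in the ball of radius $1/2$. So (12) gives

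$$I(g;Y,Z)\le\tfrac12K^2\tau^2\cdot16\beta dn=8K^3\beta d=d/K.\qquad∎$$

### D.3. The Hyperparameter Case

Let $\chi:\mathbb R^d\to\mathbb R^d$ be the identity multiplied by a smooth radial cutoff that equals $1$ on the unit ball. The map $\chi$ and its first two derivatives are bounded by absolute constants.

The record of $\mathcal G_0$ has the single output $u=\chi(x_1,\dots,x_d)^\top U_1y_1$ and the loss $h=-c_1u$. Then

$$F(x)=\tfrac12\|x\|^2-\big\langle\chi(x_1,\dots,x_d),\ c_1\tfrac Mm\delta w_1\big\rangle .$$

We always have $\|\delta w_1\|\le3$. For a small absolute constant $c_1$, every such instance is admissible and has $x^*=c_1\frac Mm\delta\,(w_1,0)$.

Suppose that the risk is at most $c\delta^2$, with $c$ small. By Markov's inequality, a rescaling of $\hat x$ estimates $w_1$ within $1/20$ with probability at least $0.99$. By (11), it estimates $s_1/\sqrt d$ within $1/10$ with probability at least $0.98$. On that event, at most $d/100$ of its signs are wrong.

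The expected fraction of wrong signs is thus at most $0.03$. Fano's inequality, applied to each coordinate, gives $I(s_1;O)\ge d/2$. This contradicts Lemma D.2.

### D.4. The Output Case

Here $x$ may be a scalar, so estimating it need not reveal many signs. We instead make it encode one bit that stays hidden as long as little is known about $s_1$ and $s_2$.

*A code.* For $d\ge d_*$, there are multisets $E_0,E_1\subset\{\pm1\}^d$ with two properties:

- Every point of $E_0$ has Hamming distance at least $d/10$ from every point of $E_1$.
- Every nonconstant character has average at most $2^{-d/20}$ in absolute value on each multiset.

To see this, draw $\lceil2^{d/8}\rceil$ uniform points for each multiset. By Hoeffding's inequality and a union bound, the two properties fail with probability at most $4\cdot2^{d/4}e^{-0.32d}$ and $4\cdot2^d\exp(-2^{d/40}/2)$, respectively. Both bounds tend to zero.

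Write $\circ$ for the coordinatewise product. For $\iota\in\{0,1\}$, let

$$S_\iota=\{(s_1,s_2)/\sqrt d:\ s_1\circ s_2\in E_\iota\}\subset\mathbb R^{2d}.$$

These two sets are at distance at least $2/\sqrt{10}>0.6$.

*A smooth loss.* We use the regularization theorem of Lasry & Lions (1986). On a Hilbert space, a bounded $\ell$-Lipschitz function is uniformly within $\rho$ of an $\ell$-Lipschitz function whose gradient is $O(\ell^2/\rho)$-Lipschitz.

Apply it with $\rho=0.1$ to $u\mapsto\max\{-1,1-4\operatorname{dist}(u,S_0)\}$. Compose the result with a smooth step function that equals the sign outside $(-\frac12,\frac12)$. This gives $\Psi:\mathbb R^{2d}\to[-1,1]$ that equals $(-1)^\iota$ within distance $0.1$ of $S_\iota$. Its gradient is bounded and Lipschitz, with absolute constants.

The record of $\mathcal G_0$ has the $2d\le k$ outputs $u=(U_1y_1,U_2y_2)$ and the loss

$$h(x,u)=-\delta^2\sin(x_1/\delta)\,\Psi(u/\delta).$$

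Assumption 2.1 holds because $\delta\le1$. The objective

$$F(x)=\tfrac12\|x\|^2-\tfrac Mm\delta^2\,\Psi(w_1,w_2)\sin(x_1/\delta)$$

is $\frac23$-strongly convex. If $\Psi(w_1,w_2)=(-1)^\iota$, then $x_1^*=(-1)^\iota\theta\delta$, where $\theta=\frac Mm\cos\theta\ge1/6$.

*Two priors.* Define $\mathbb Q_\iota$ as follows. Draw $s_1$ uniformly and set $s_2=s_1\circ e$, with $e$ uniform on $E_\iota$. Draw everything else from $\mathbb P$, conditionally on these signs.

Each copy separately has the same law as under $\mathbb P$. Hence (11) gives

$$\mathbb Q_\iota\big[x_1^*=(-1)^\iota\theta\delta\big]\ge0.99.\tag{14}$$

We now show that $O$ barely distinguishes $\mathbb Q_\iota$ from $\mathbb P$. Let $f_a$ be the posterior density of $s_a$ given $O$ under $\mathbb P$, relative to the uniform law. By the conditional independence in Lemma D.2, the likelihood ratio of $O$ is

$$R_\iota=\mathbb E_{s,e}[f_1(s)f_2(s\circ e)],$$

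where $s$ is uniform and $e$ is uniform on $E_\iota$.

Put $\tilde f_a=f_a\mathbf 1\{f_a\le2^{d/40}\}$, and let $m_a\le1$ be its mean. Then $\|\tilde f_a\|_2^2\le2^{d/40}$. Expanding in characters and using the Cauchy–Schwarz inequality gives

$$R_\iota\ge m_1m_2-2^{-d/20}\|\tilde f_1\|_2\|\tilde f_2\|_2\ge m_1m_2-2^{-d/40}.$$

The positive part of $\log f_a(s_a)$ has mean at most $I(s_a;O)+1$. By Markov's inequality and Lemma D.2,

$$\mathbb E(1-m_a)=\mathbb P\big[f_a(s_a)>2^{d/40}\big]\le60(1/K+1/d).$$

The total variation distance between the laws of $O$ under $\mathbb Q_\iota$ and $\mathbb P$ is therefore

$$\mathbb E(1-R_\iota)_+\le120(1/K+1/d)+2^{-d/40}\le0.05 .$$

So the laws of $O$ under $\mathbb Q_0$ and $\mathbb Q_1$ are within $0.1$ of each other. For a uniform $\iota$, the sign of $\hat x_1$ differs from $(-1)^\iota$ with probability at least $0.45$. By (14), $|\hat x_1-x_1^*|\ge\delta/6$ with probability at least $0.44$.

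The risk is thus at least $c\delta^2$ in both cases. Together with (10), this proves Theorem 4.4. ∎

## E. Proofs of Corollaries 4.5 and 5.1

### E.1. Proof of Corollary 4.5

The output $0$ has risk at most $B^2/\mu^2$. Part (1) then follows from Theorems 4.2(1) and 4.4.

For part (2), first suppose that $\epsilon T<C\log^2(2m)$. Then $T$ is bounded in terms of $m$ and $\epsilon$. The output $0$ matches the bound $c/(mT)$, which holds for every $T$.

For larger $T$, Theorem 4.2(1) and the output $0$ give the upper bound. Theorem 4.4 matches it when $m\epsilon T\le c_0(p+k)q$. In the remaining range, $(p+k)\sigma(T)^2\le1/(c_0\epsilon T)$, so the bound $c/(mT)$ matches it. ∎

### E.2. Proof of Corollary 5.1

Column $s$ of $J_e$ equals column $s$ of $\Phi_0$, multiplied by $e_s$ and a bounded scalar. Applying (5) to each coordinate gives

$$\mathbb E\|J_\Xi\|_F^2\le C\sigma(n)^2\|\Phi_0\|_F^2\le Ck\,\sigma(n)^2.$$

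So Lemma A.1 holds with $k$ in place of $p+k$, and Lemma A.2 is unaffected by this replacement. The proof of (8) now gives $\mathbb E\|\Delta\|^2\le Ck/(m\epsilon n)$. By (5), the last privacy noise satisfies $\mathbb E\|\Xi\|_\infty^2\le C\log(2q)/(m\epsilon n)$.

Along any direction $a$ with $\|a\|_\infty\le1$, the first two derivatives of $\Phi$ have operator norm at most $C$. Applying Lemma A.3 to each one-dimensional restriction yields

$$F(x+a)\le F(x)+\langle\nabla F(x),a\rangle+C\|a\|_\infty^2\qquad\text{for all }a.$$

Take $a=-\gamma(\nabla F(x_j)+\Delta+\Xi)$, and recall that $\Xi$ is centered. For a small constant $\gamma$,

$$\mathbb EF(x_{j+1})\le\mathbb EF(x_j)-\frac\gamma4\,\mathbb E\|\nabla F(x_j)\|^2+C\,\frac{k+\log q}{m\epsilon n}.$$

Summing as in Theorem 4.2(3) completes the proof. ∎
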